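# Trading delays for nodes in recurrent neural network implementations of finite state machines

Claude

*Autonomous unpublished manuscript*

## Abstract

We study multilayer recurrent networks of hard-limiting nodes that implement $m$-state machines with binary input and output, without slowdown. At most $d$ nodes are fed back, each through one unit delay, and the weights come from a set $W$ with $0\in W=-W$. For $3\le |W|\le\sqrt m$ and every $d\ge\lceil\log m\rceil$, we show that the worst-case number of nodes $k$ satisfies

$$\left(\tfrac12k^2+k\min(k,d)\right)\log|W|=(1+o(1))\,m\log m .$$

For these weight sets, feeding back more than $\lceil\log m\rceil$ nodes therefore saves a factor of $\sqrt3$ asymptotically, and no more. For real weights, the node complexity is $(2+o(1))\sqrt m$ with $\lceil\log m\rceil$ delays, while $(2/\sqrt3+o(1))\sqrt m$ nodes suffice with more delays. Whether this last constant is optimal remains open. Horne and Hush speculated that sparser state encodings give no saving. Our results show that they improve the leading constant.

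**Keywords:** Circuit complexity, finite state machines, recurrent neural networks, state encoding, threshold logic, write-once memory codes.

## Nomenclature

| Symbol | Meaning |
|---|---|
| $m$, $n$ | number of states, and $n=\lceil\log m\rceil$ |
| $\delta_0,\delta_1,\lambda$ | the two transition maps and the output function |
| $k$, $d$ | bounds on the numbers of nodes and delays |
| $W$ | set of allowed weights and thresholds |
| $b$ | $\min(\log\lvert W\rvert,\frac12\log m)$ |
| $N$ | $(m\log m)/b$ |
| $K_W(m,d)$ | worst-case node complexity |
| $\log$ | logarithm base 2 |

## 1 Introduction

A recurrent neural network is built from nodes, which compute, and delays, which carry values from one step to the next. The state of an $m$-state finite state machine (FSM) fits in $\lceil\log m\rceil$ delays. This paper asks how many nodes can be saved by using more.

Minsky (1967) implemented every FSM with $O(m)$ nodes. Alon et al. (1991) reduced this to $O(m^{3/4})$. They also proved lower bounds of $\Omega((m\log m)^{1/3})$ in general and $\Omega(\sqrt{m\log m})$ for a fixed finite weight set. Horne and Hush (1996) obtained $O(\sqrt m)$ nodes with unrestricted weights and $O(\sqrt{m\log m})$ with nonzero weights $\pm1$. Indyk (1995) also obtained the order $\sqrt m$, and showed it to be optimal for polynomially bounded weights. These results, surveyed by Šíma and Orponen (2003), are all stated up to constant factors.

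Horne and Hush proved matching lower bounds for multilayer networks with $\lceil\log m\rceil$ delays. They asked whether a sparser encoding could do better, and speculated that it could not. For a fixed finite weight set, a count of the weights shows that the order of growth cannot improve. Whether there is any saving is then a question about the leading constant.

We answer this question for every number of delays $d\ge\lceil\log m\rceil$, for machines with binary input and output and for symmetric weight sets of size at most $\sqrt m$. A network with $k$ nodes and $d\le k$ delays has about $k^2/2$ undelayed weights and $kd$ delayed weights. We show that nearly all weights of both kinds can carry their full $\log|W|$ bits of the transition table, while the network still consumes one input symbol per step. The resulting saving reaches $\sqrt3$. With arbitrary real weights the saving is at least $\sqrt3$. As in Minsky's construction, the contents of the delays depend on the last transition, so a state may have several code words.

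Delayed weights are hard to use for two reasons. First, a delayed weight must be addressed one step before it is read, and its address is the result of the previous read. Second, almost every node must serve both to address weights and to read them. The activity left by one read is thus fed back through the same weights that hold the data, and it disturbs the next read. Our main step, Lemma 6, places the transitions in the weights so that neither problem occurs on any input sequence, at an arbitrarily small loss of capacity.

The static part of the construction uses known ideas. The closest earlier result with an exact constant is that of Lupanov (1973): the hardest Boolean functions of $r$ variables need $(2+o(1))\sqrt{2^r/r}$ threshold gates. Our case $d=\lceil\log m\rceil$ is an analogue of it, and the contribution here is the dependence on $d$. Lemma 1 is a write-once memory code (Rivest and Shamir, 1982; Heegard, 1985) in the coset form of Cohen et al. (1986). Sharon and Alrod (2012) observed that such codes allow multilevel cells to be read with a single comparison. Lemmas 4 and 5 follow the rank directories and level-order tree encodings of Jacobson (1989). We prove the versions that we need.

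## 2 Background

### 2.1 Finite State Machines

**Definition 1** An *$m$-state FSM* has a state set $Q=\{0,\dots,m-1\}$, an initial state $q_0$, transition maps $\delta_0,\delta_1:Q\to Q$, and an output function $\lambda:Q\times\{0,1\}\to\{0,1\}$. On input $x$ in state $p$, it outputs $\lambda(p,x)$ and moves to $\delta_x(p)$. □

These machines have at least $m^m$ different input/output behaviors. To see this, take $q_0=0$ and $\delta_0(q)=q+1 \bmod m$, and let $\lambda(q,x)=1$ exactly when $q=0$. The map $\delta_1$ is arbitrary, and the response to $0^q10^m$ determines $\delta_1(q)$.

### 2.2 Recurrent Neural Networks

We use the lower triangular model of Horne and Hush (1996), with the number of delays as a parameter. Let $H(z)=1$ for $z\ge0$ and $H(z)=0$ otherwise.

**Definition 2** A *network over $W\subseteq\mathbb R$* has nodes $v_1,\dots,v_k$ and a set $D\subseteq\{1,\dots,k\}$ indexing the nodes that feed a delay. On the input sequence $x(1),x(2),\dots$ it computes

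$$v_i(t)=H\Big(\theta_i+w_{i0}\,x(t)+\sum_{1\le j<i}w_{ij}v_j(t)+\sum_{j\in D}w'_{ij}v_j(t-1)\Big),$$

where all $\theta_i,w_{ij},w'_{ij}$ lie in $W$. The initial bits $v_j(0)$, $j\in D$, are part of the network. The network *implements* an FSM if, for every input sequence, a designated node produces the machine's $t$-th output at time $t$. The number of *layers* is the number of nodes in a longest chain of nonzero undelayed connections. □

Call $W$ *symmetric* if $0\in W=-W$ and $|W|\ge3$. A zero weight is an absent connection, so the unit-weight case is $W=\{-1,0,1\}$. The set $W$ may be infinite, and both $W$ and $d$ may depend on $m$.

For $d\ge n$, let $K_W(m,d)$ be the least $k$ such that every $m$-state FSM is implemented by a network over $W$ with at most $k$ nodes and at most $d$ delays. Put

$$b=\min\left(\log|W|,\tfrac12\log m\right),\qquad N=\frac{m\log m}{b},\qquad F(k)=\tfrac12k^2+k\min(k,d).$$

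Let $\kappa$ be the positive solution of $F(\kappa)=N$. Explicitly,

$$\kappa=\begin{cases}\sqrt{2N+d^2}-d,& d\le\sqrt{2N/3},\\[2pt] \sqrt{2N/3},& d\ge\sqrt{2N/3}.\end{cases}\tag{1}$$

We will use the facts that $N\ge2m$, that $\sqrt{2N/3}\le\kappa\le\sqrt{2N}$, and that $F(k)/k$ is increasing.

## 3 Storing tables in the weights

Let $W$ be symmetric, fix an integer $Z\ge10$, and let $m$ be large. Here and in Section 4.1, $o(\cdot)$ refers to $m\to\infty$ with $Z$ fixed, uniformly in $W$, $d$ and the machine. Constants in $O(\cdot)$ are absolute.

Let $s$ be the largest odd integer not exceeding $\min(|W|,m^{1/2-1/Z})$, and put $g=sn^2$. Then

$$\log s\ge(1-2/Z-o(1))\,b,\qquad g\,n^{O(1)}=o(\sqrt N).\tag{2}$$

Choose a symmetric subset $\omega_1<\dots<\omega_s$ of $W$, and let $u=\omega_s$.

Every node that we build has $\theta_i=u$, so no zero thresholds are needed. A node without inputs is then constantly 1. Using a shared pool of $gn^{O(1)}$ such nodes and the weights $\pm u$, we can realize any gate with weights $\pm1$ and an integer threshold of magnitude $gn^{O(1)}$. This includes NOT, and OR of any fan-in. The parity of $g$ bits takes $g+1$ gates: compute the indicators $T_i$ that at least $i$ bits are 1, and test whether $T_1-T_2+T_3-\cdots\ge1$.

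We also use the fact that addition, comparison, multiplication and division with remainder of $O(n)$-bit integers have threshold circuits of constant depth, size $n^{O(1)}$ and integer weights of magnitude $n^{O(1)}$ (see Siu et al., 1993). Copying nodes reduces these weights to $\pm1$.

### 3.1 Pages

A *word* is an element of $\mathbb F_2^n$, and a *page* is a vector $\pi\in\{1,\dots,s\}^g$. Let $\chi_r(\pi)\in\mathbb F_2^g$ be the indicator vector of $\{j:\pi_j\le r\}$. The next lemma fills a page almost to capacity with words, each recoverable from a single vector $\chi_r(\pi)$.

**Lemma 1** There are an integer $P$ and levels $r(1),\dots,r(P)\in\{1,\dots,s-1\}$, depending only on $m$ and $s$, such that

$$(1-4/n)\,\frac{g\log s}{n}\le P\le g\tag{3}$$

and the following holds. Given at most $m$ lists of $P$ words each, there are matrices $A_1,\dots,A_P\in\mathbb F_2^{n\times g}$, common to all lists, and a page $\pi$ for each list, such that word number $a$ of the list equals $A_a\chi_{r(a)}(\pi)$. □

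**Proof:** For $1\le r<s$ let

$$B_r=\binom{(r+1)n^2}{rn^2},\qquad P_r=\left\lfloor\frac{\log B_r}{n}\right\rfloor-2 .$$

Since $B_r\ge2^{n^2}$, each $P_r$ is positive. Let $P=\sum_rP_r$, and give level $r$ to $P_r$ of the indices.

The product of the $B_r$ is $g!/((n^2)!)^s$. This is the largest of at most $(g+1)^s\le2^{ns}$ multinomial coefficients whose sum is $s^g$. Hence $g\log s-4ns\le nP\le g\log s$, which gives (3).

For each list we choose sets $\{1,\dots,g\}=S_s\supset S_{s-1}\supset\dots\supset S_1$ with $|S_r|=rn^2$. Suppose that $S_{r+1}$ has been chosen for every list. Let $A$ be a uniformly random matrix over $\mathbb F_2$ with $nP_r$ rows and $g$ columns.

For a fixed list, the $B_r$ candidates for $S_r$ have distinct nonzero indicator vectors. Their images under $A$ are therefore uniform and pairwise independent. Let $X$ count the candidates whose image is the concatenation of the list's words of level $r$. Then $\mathbb EX=B_r2^{-nP_r}\ge m^2$ and $\operatorname{Var}X\le\mathbb EX$. Chebyshev's inequality gives $\Pr(X=0)\le m^{-2}$.

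Some $A$ thus admits a choice of $S_r$ for every list. Cut it into the matrices $A_a$ of level $r$, and continue with $r-1$. At the end, set $\pi_j=\min\{r:j\in S_r\}$, so that $\chi_r(\pi)$ is the indicator of $S_r$. Q.E.D.

### 3.2 Banks

A *bank* is a set of at most $m$ nodes, divided into *blocks* of $g$ nodes, with no undelayed connections among them. Its nodes may receive *data connections*, with weights of magnitude at most $u$, from earlier nodes and from delays. To *write* a page $\pi$ from a node or delay to a block means to give its connection to the $j$-th node of the block the weight $-\omega_{\pi_j}$, for every $j$.

**Lemma 2** Fix matrices $A_1,\dots,A_P$ as in Lemma 1. With $gn^{O(1)}$ auxiliary nodes in $O(1)$ layers, a bank can be made to obey the following commands, given in binary, whenever at most $J=2g+2$ sources of its data connections have value 1.

- *Rest:* all nodes of the bank output 0.
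- *Fire $v$:* node $v$ outputs 1 and the other nodes output 0.
- *Read word $a$ of block $B$:* all nodes outside $B$ output 0. If the total data input to the $j$-th node of $B$ is $-\omega_{\pi_j}$ for every $j$, the auxiliary nodes return $A_a\chi_{r(a)}(\pi)$. □

**Proof:** Cancel the threshold of each bank node with a constant node. Give each bank node a $2n$-bit address consisting of its block number and its position in the block. Place three kinds of nodes before the bank.

- For each address bit and each value of that bit, there are $2J+1$ *inhibitors*. They have weight $-u$ to the nodes whose address has that value in that bit.
- There are $J$ *exciters*, with weight $u$ to all nodes of the bank.
- For each level $r$ there is one *probe*, with weight $\omega_r$ to all nodes of the bank.

These nodes are off unless stated otherwise. The data input to any bank node lies in $[-Ju,Ju]$.

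To rest, turn on all inhibitors. To fire $v$, turn on the exciters and the inhibitors that disagree with the address of $v$. Then $v$ has total input at least 0, and every other node has total input at most $2Ju-(2J+1)u<0$.

To read, turn on probe $r(a)$ and the inhibitors that disagree with the block number of $B$. Nodes outside $B$ have negative total input. Under the stated condition, the $j$-th node of $B$ outputs $H(\omega_{r(a)}-\omega_{\pi_j})$. An OR over the blocks, for each position $j$, therefore gives $\chi_{r(a)}(\pi)$.

Finally, decode $a$ into $P\le g$ indicator nodes. Each of the $ng$ entries of $A_a$ is an OR of these indicators. The matrix product takes $ng$ AND gates and $n$ parities of $g$ bits. Q.E.D.

### 3.3 Cheap functions

**Lemma 3** A table of $T\le m$ entries, each of $\ell\le n$ bits, is computed by a feedforward network over $W$ with $O(1)$ layers and $O(\sqrt{T\ell/b})+gn^{O(1)}$ nodes. □

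**Proof:** Pack $\lfloor n/\ell\rfloor$ entries into each word and $P$ words into each list. By (2) and (3), the number of lists is $Y\le1+O(T\ell/(gb))$. Also $Y\le m$, so Lemma 1 converts the lists into pages.

Take two banks of $h$ nodes, where $h$ is the least multiple of $g$ with $h^2/g\ge Y$. Then $h\le\sqrt{gY}+g$. Write each page from a node of the first bank to a block of the second, using a different pair for each page. From an index into the table, integer division gives the node to fire, the block and word to read, and the position of the entry in that word. Apply Lemma 2. Q.E.D.

Call a function *cheap* if a feedforward network over $W$ computes it with $O(1)$ layers and $o(\sqrt N)$ nodes. In particular, every table in Lemma 3 with $T\ell=O(m\log n)$ is cheap.

**Lemma 4** If $f:Q\to Q$ satisfies $\sum_i|f(i+1)-f(i)|\le4m$, then $f$ is cheap. In particular, for every $S\subseteq Q$ the *rank* function $q\mapsto|\{p\in S:p<q\}|$ is cheap. □

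**Proof:** Cut $Q$ into intervals of length $n$, the last possibly shorter. Call an interval *rough* if the variation of $f$ inside it exceeds $n^2$. There are at most $4m/n^2$ rough intervals.

For each interval, tabulate the first value of $f$, whether the interval is rough, and its number among the rough intervals. This takes $O(m)$ bits. Tabulate all values of $f$ on rough intervals, which takes another $O(m)$ bits. For each remaining argument, tabulate the difference between its value and the first value of its interval, in a table indexed by $Q$. This takes $O(m\log n)$ bits. A constant number of lookups and arithmetic operations recovers $f$. Q.E.D.

**Lemma 5** The states of any FSM can be numbered so that $\delta_0$ is cheap. □

**Proof:** Consider the graph with edges $q\to\delta_0(q)$, and number its components one after another. In each component, choose a root on the cycle and ignore the root's outgoing edge. Number the resulting tree in breadth-first order from the root.

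On the non-root vertices of a component, $\delta_0$ is the parent map and is nondecreasing. A component with $c$ vertices thus contributes at most $2c$ to the variation. Passing to the next component, with $c'$ vertices, contributes at most $c+c'$. The total is at most $4m$, and Lemma 4 applies. Q.E.D.

## 4 Restriction on the number of delays

### 4.1 Upper Bound

By Lemmas 3 and 5, the maps $\lambda$ and $\delta_0$ are cheap. It remains to store the $m$ words $\delta_1(q)$. We first describe the memory, then place the words in it, and finally show how it is operated.

The memory consists of $Z$ banks, evaluated in the order $1,\dots,Z$. Each bank is divided into $Z^3$ *groups* of $h$ nodes, where $h$ is the least multiple of $g$ such that

$$k_0:=Z^4h\ge(1+10/Z)\,\kappa .$$

Each group is a union of blocks. In every group,

$$h'=\min\left(h,\left\lfloor(d-n)/Z^4\right\rfloor\right)$$

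nodes feed a delay. The memory thus uses $d_0=Z^4h'\le d-n$ delays, and $d_0\ge\min(k_0,d)-n-Z^4$.

Label the groups of each bank by the triples $(\alpha,\beta,\gamma)\in\{1,\dots,Z\}^3$. Call $\alpha$ the *color* of the group and $\beta,\gamma$ its *blind colors*. A group $G'$ is *blind to* a group $G$ if the color of $G$ is a blind color of $G'$. In that case, all delayed weights from $G$ to $G'$ will be zero.

Words are kept in *arrays* of two kinds.

- A *direct array* is a pair of groups $(G,G')$ with $\operatorname{bank}(G)<\operatorname{bank}(G')$. It consists of the undelayed connections from $G$ to $G'$. With one page from each node of $G$ to each block of $G'$, its *capacity* is $h^2P/g$ words.
- A *delayed array* is a pair $(G,G')$ with $\operatorname{bank}(G)\ge2$ and $\operatorname{bank}(G')\le Z-1$. It consists of the connections from the delays of $G$ to $G'$. Its capacity is $hh'P/g$ words. It is *forbidden* if $G'$ is blind to $G$.

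Different arrays use disjoint sets of connections. The total capacities of the two kinds, including the forbidden arrays, are

$$C_{\rm dir}=\binom Z2Z^6\,\frac{h^2P}{g},\qquad C_{\rm del}=(Z-1)^2Z^6\,\frac{hh'P}{g}.$$

We have $k_0^2/2+k_0d_0\ge F(k_0)-o(N)\ge(1+10/Z-o(1))N$. Using (2), (3) and $Z\ge10$, we obtain for large $m$

$$\begin{aligned}C:=C_{\rm dir}+C_{\rm del}&\ge\left(1-\frac1Z\right)^2\frac Pg\left(\frac{k_0^2}{2}+k_0d_0\right)\\&\ge\left(\Big(1-\frac4Z\Big)\Big(1+\frac{10}Z\Big)-o(1)\right)m\ \ge\ m.\end{aligned}\tag{4}$$

**Lemma 6** For every map $\delta_1:Q\to Q$ there are a set $R\subseteq Q$ and an assignment of a direct or delayed array $(G(q),G'(q))$ to each $q\in R$ with the following properties.

(a) No array receives more states than its capacity, and forbidden arrays receive none.

(b) At most $(2/Z+o(1))m$ states $q$ with $\delta_1(q)\ne q$ lie outside $R$.

(c) If $p$ and $q=\delta_1(p)$ both lie in $R$, then their arrays are of the same kind, and $G'(q)$ is blind to both $G(p)$ and $G'(p)$.

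(d) If the arrays in (c) are delayed, then $\operatorname{bank}(G(q))=\operatorname{bank}(G'(p))+1$. □

**Proof:** In the graph with edges $p\to\delta_1(p)$, delete the fixed points. We next delete at most $2\sqrt m$ further vertices so that every component has at most $\sqrt m$ vertices.

First, in each larger component that has a cycle, delete one vertex of the cycle. This takes at most $\sqrt m$ deletions. Any large components that remain are trees directed toward a root. While one exists, delete a deepest vertex whose subtree has more than $\sqrt m$ vertices. Each such deletion permanently removes more than $\sqrt m$ vertices from the large components, so there are at most $\sqrt m$ of them.

Call the final components *pieces*. They may contain cycles, but they contain no loops. Treat the pieces independently, as follows.

1. Declare the piece direct with probability $C_{\rm dir}/C$, and delayed otherwise.
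2. For each of its states $q$, draw the two blind colors of $G(q)$ and the two blind colors of $G'(q)$ uniformly. In a direct piece, also draw the pair of banks uniformly among the pairs $i<j$. In a delayed piece, draw $\operatorname{bank}(G(q))$ uniformly from $\{2,\dots,Z\}$. All these draws are independent.
3. For each of its states $p$, copy the remaining coordinates from $q=\delta_1(p)$. The colors of $G(p)$ and $G'(p)$ are the first and second blind colors of $G'(q)$. In a delayed piece, set $\operatorname{bank}(G'(p))=\operatorname{bank}(G(q))-1$. If $q$ was deleted, use a fresh set of draws from step 2 in its place.

Properties (c) and (d) hold by construction.

Because $\delta_1(p)\ne p$, the coordinates copied to $p$ are uniform and independent of those drawn for $p$. Given its kind, the array of $p$ is therefore uniform among the arrays of that kind. Hence $p$ is sent to a forbidden array with probability at most $2/Z$, and to any given array of capacity $c$ with probability $c/C$.

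By (4), the expected load of each array is at most its capacity. The pieces are independent, so the variance of the load is at most the sum of their squared sizes, which is at most $m^{3/2}$. The expected excess of the load over the capacity is thus at most $m^{3/4}$.

There are at most $2Z^8$ arrays. For some outcome, removing at most $2m/Z+2Z^8m^{3/4}$ states therefore empties the forbidden arrays and eliminates all excess. Let $R$ be the set of remaining states. Then (a) and (b) hold, and the removal preserves (c) and (d). Q.E.D.

**Theorem 1** For every $\varepsilon>0$ there are $L$ and $m_0$ such that the following holds for all $m\ge m_0$, all symmetric $W$ and all $d\ge\lceil\log m\rceil$. Every $m$-state FSM is implemented by a network over $W$ with at most $(1+\varepsilon)\kappa$ nodes, at most $d$ delays and at most $L$ layers. □

**Proof:** Number the states as in Lemma 5, and apply Lemma 6. Call a state of $R$ *direct* or *delayed* according to its array. Call a state outside $R$ *exceptional* if it is not fixed by $\delta_1$.

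*Contents of the memory.* In each array, list the assigned states $q$ in increasing order, and put the words $\delta_1(q)$ into consecutive word positions. This gives each $q\in R$ a node $\operatorname{row}(q)\in G(q)$, a block $B(q)\subseteq G'(q)$ and a word index $a(q)$. If $q$ is delayed, then $\operatorname{row}(q)$ feeds a delay.

At most $m$ lists are nonempty. Pad these with zero words, apply Lemma 1, and write the pages. All other connections between memory nodes, delayed or not, have weight zero. By (a), a group has only zero delayed weights from every group to which it is blind. Equip each bank with the auxiliary nodes of Lemma 2.

*The directory.* Given $q$, we need to know whether it lies in $R$, is exceptional, or is fixed. In the first case we also need its array, $\operatorname{row}(q)$, $B(q)$ and $a(q)$. In the second case we need its rank among the exceptional states. We call this function of $q$ the *directory*.

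The directory is cheap. The case and the array form a table with $O(\log Z)$ bits per state. The rank of $q$ within each of the boundedly many classes is cheap by Lemma 4, and the rest is arithmetic.

Store the values of $\delta_1$ on the exceptional states in a separate table, indexed by rank. By (b) and Lemma 3, this takes $O(\sqrt{N/Z})+o(\sqrt N)$ nodes.

*One step.* An additional $n$ delays hold the current state $p$ in binary. Let $x$ be the input, and let $q=\delta_x(p)$. The banks are to execute the following commands.

1. If $x=1$ and $p$ is direct, fire $\operatorname{row}(p)$.
2. If $x=1$ and $p\in R$, read word $a(p)$ of $B(p)$.
3. If $q$ is delayed, fire $\operatorname{row}(q)$.

Banks that receive no command rest.

These commands can be generated without an undelayed cycle. Before the first bank, compute the output $\lambda(p,x)$, the value $\delta_0(p)$, the directory entry of $p$, and the corresponding entry of the exceptional table. This determines commands 1 and 2. It also determines $q$, unless $x=1$ and $p\in R$.

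Before each bank, and after the last, place a *register* of $n$ nodes together with a flag saying whether it is filled. If $q$ is already known, fill the first register with it. Otherwise, fill the register that follows the reading bank with the word returned by that bank. A filled register is copied to all later ones, and the last register feeds the $n$ state delays. Before each bank, apply a copy of the directory to the register. Issue command 3 to that bank if the register is filled with a delayed state whose row lies in the bank.

Suppose that commands 2 and 3 both apply. By (c), the state $p$ is delayed, so command 1 does not apply. By (d), the bank containing $\operatorname{row}(q)$ comes after the reading bank, so the register is filled in time. Command 1, when it applies, goes to a bank before the reading bank. Thus, provided the read is correct, no bank receives two commands, at most one bank fires, and at most one reads.

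*Correctness.* We maintain the following invariant at the start of a step in state $p$.

(i) The state delays hold $p$, and at most $g+1$ memory delays hold 1.

(ii) If $p$ is direct, every memory delay holding 1 belongs to a group to which $G'(p)$ is blind.

(iii) If $p$ is delayed, the delay of $\operatorname{row}(p)$ holds 1. Every other memory delay holding 1 belongs to a group to which $G'(p)$ is blind.

Initially, put $q_0$ in the state delays. Set all memory delays to 0, except that of $\operatorname{row}(q_0)$ if $q_0$ is delayed. The invariant then holds.

Assume the invariant, and consider the banks in order. Each bank sees at most $g+1$ ones in the memory delays and at most $g+1$ ones in earlier banks. Lemma 2 therefore applies to each in turn.

Suppose that a read takes place. If $p$ is direct, the only active memory node in an earlier bank is $\operatorname{row}(p)$. By (ii), the delays contribute nothing to $B(p)$. If $p$ is delayed, all earlier banks rest. By (iii), only the delay of $\operatorname{row}(p)$ contributes to $B(p)$. In both cases the data input to $B(p)$ is exactly the page containing $\delta_1(p)$, and the read returns $q$. Hence the last register holds $q$, whether or not a read takes place.

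At the end of the step, at most $g+1$ memory nodes are active. If $q$ is delayed, $\operatorname{row}(q)$ is among them. Any others arise only when $x=1$ and $p\in R$, and they lie in $G(p)\cup G'(p)$. If $q\in R$, property (c) says that $G'(q)$ is blind to both these groups. This restores the invariant.

*Size.* The network has $d_0+n\le d$ delays and $O(Z)$ layers. The memory has $k_0\le(1+10/Z)\kappa+Z^4g$ nodes. The exceptional table, which occurs once, has $O(\sqrt{N/Z})+o(\sqrt N)$ nodes. Everything else has $o(\sqrt N)$ nodes. Since $\kappa\ge\sqrt{2N/3}$, the total is at most

$$\left(1+O(Z^{-1/2})+o(1)\right)\kappa .$$

Choose $Z$, and then $m_0$, sufficiently large. Q.E.D.

### 4.2 Lower Bound

The lower bound is the counting argument of Alon et al. (1991) and Horne and Hush (1996), with the constants retained.

**Theorem 2** Let $W$ be symmetric and $d\ge\lceil\log m\rceil$. If either $|W|\le\sqrt m$ or $d=(1+o(1))\log m$, then $K_W(m,d)\ge(1-o(1))\kappa$. □

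**Proof:** Fix $0<\varepsilon<1$, and let $k=\lfloor(1-\varepsilon)\kappa\rfloor$. Smaller networks can be padded to have $k$ nodes. The delayed nodes, their initial values and the output node can be chosen in at most $k3^k=2^{o(m\log m)}$ ways. The number of weights and thresholds is at most

$$F(k)+2k\le(1-\varepsilon+o(1))N.\tag{5}$$

If $|W|\le\sqrt m$, each of these parameters has $2^b$ possible values. The number of behaviors is then at most

$$2^{(1-\varepsilon+o(1))\,m\log m}.\tag{6}$$

Now suppose that $|W|>\sqrt m$ and $d=(1+o(1))\log m$. Then $N=2m$, and $d\le k\le2\sqrt m$ for large $m$. The input and the delays together take at most $\nu=2^{d+1}=m^{1+o(1)}$ values.

Fix the Boolean functions of these values computed by $v_1,\dots,v_{i-1}$. Node $v_i$ is then a threshold function on at most $\nu$ fixed points, with at most $f_i=i+d+1\le\nu$ parameters. By the standard bound on linear dichotomies (Cover, 1965), it can compute at most $\sum_{j\le f_i}\binom\nu j\le(3\nu/f_i)^{f_i}$ functions.

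In the sum $\sum_i f_i\log(3\nu/f_i)$, the terms with $i\le\sqrt m/\log m$ contribute $o(m\log m)$. In all other terms, the logarithm is at most $(\frac12+o(1))\log m$. Since $\sum_if_i\le F(k)+2k$, inequality (5) again gives (6).

For large $m$, the bound (6) is smaller than $m^m$, so one of the behaviors in Section 2.1 is not implemented. Q.E.D.

Theorems 1 and 2, together with (1), give the following.

**Corollary 1** If $W$ is symmetric, $|W|\le\sqrt m$ and $d\ge\lceil\log m\rceil$, then $K_W(m,d)=(1+o(1))\kappa$. In particular,

$$\frac{K_W(m,\lceil\log m\rceil)}{K_W(m,\infty)}\longrightarrow\sqrt3 .$$

□

**Corollary 2** For unrestricted real weights,

$$K_{\mathbb R}(m,\lceil\log m\rceil)=(2+o(1))\sqrt m,\qquad K_{\mathbb R}(m,\infty)\le\left(\frac2{\sqrt3}+o(1)\right)\sqrt m .$$

□

## 5 Summary

For symmetric weight sets of size at most $\sqrt m$, we have determined the leading term of the node complexity of binary FSMs for every number of delays $d\ge\lceil\log m\rceil$. By (1), there is no asymptotic saving until the number of delays is comparable to the number of nodes. Along the curve (1), a delay is initially worth one node. Its value falls to half a node as the network approaches full feedback. Table 1 lists the two ends of this tradeoff.

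| Weights | $\lceil\log m\rceil$ delays | Any number of delays |
|---|---|---|
| $\{-1,0,1\}$ | $1.123\ldots\sqrt{m\log m}$ | $0.648\ldots\sqrt{m\log m}$ |
| symmetric, $\lvert W\rvert\le\sqrt m$ | $\sqrt{\dfrac{2m\log m}{\log\lvert W\rvert}}$ | $\sqrt{\dfrac{2m\log m}{3\log\lvert W\rvert}}$ |
| all reals | $2\sqrt m$ | at most $1.154\ldots\sqrt m$ |

Table 1: Worst-case node complexity, up to factors $1+o(1)$.

Three questions remain open. The first is whether $2/\sqrt3$ is optimal for real weights. The second is whether the full saving persists for larger input alphabets. Lemma 6 uses the fact that, once $\delta_0$ has been made cheap, the remaining transition graph has out-degree one and can be cut into small pieces. The third is how much of the saving survives if each state must have exactly one code word.
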